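# An Irrational Competitive Ratio for the $k$-Server Problem in a Fixed Finite Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible randomized competitive ratio, against an oblivious adversary, of seven servers on a cycle with eight unit edges. With or without an additive constant, it is
$$\frac{31}{12}+\frac{102}{683+84\sqrt3}=2.70644\ldots$$
Thus the ratio of a finite metric with integer distances can be irrational, and the error in Mömke's competitive ratio approximation scheme cannot be removed by any finite linear program with rational coefficients. For this metric, we also show that the linear program for $T$ requests has error $2^{-\Theta(T)}$, and that the least number of distinct distributions over configurations needed to come within $\varepsilon$ of the optimal ratio is $(1/\varepsilon)^{\Theta(1)}$.

## 1 Introduction

In the $k$-server problem of Manasse et al. [13], points of a metric space are requested one at a time. An online algorithm has to bring one of its $k$ servers to each requested point before it sees the next request, and it pays the distance that the servers travel. We compare its expected cost to the cost of an optimal offline solution. The adversary is oblivious: it knows the algorithm but not its random choices.

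For deterministic algorithms, the best competitive ratio is $k$ in every metric with more than $k$ points, by the lower bound of Manasse et al. and the recent upper bound of Coester et al. [5]. For randomized algorithms, the ratio depends on the metric. Bubeck et al. [3] showed that it can be $\Omega(\log^2k)$, and a recent preprint gives a matching upper bound for all metrics [16].

Exact randomized ratios are known only for few metrics. For uniform metrics, the ratio is the harmonic number $H_k$ [9, 14]. Karlin et al. [11] solved the two-server problem on triangles with sides $1,d,d$ for integers $d$ and on the triangle with sides $3,4,5$. Lund and Reingold [12] developed linear programs for such questions. Bein et al. [1] obtained the ratio $19/12$ for two servers in cross polytope spaces, using the knowledge state method [2]. All of these ratios are rational. The irrational bounds $e/(e-1)$ [11] and $1+e^{-1/2}$ [4] arise as limits over infinitely many finite metrics.

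Mömke [15] proposed a general way to approach the ratio of a fixed finite metric, in the form of a competitive ratio approximation scheme in the sense of Günther et al. [10]. The scheme restricts the adversary to a constant number $T$ of requests and finds the best algorithm for this horizon by linear programming. It accepts an error $\varepsilon$, on which $T$ depends.

One may hope that the error is unnecessary. If the distances are integers, there are only finitely many work functions up to additive constants. It is therefore conceivable that a large enough horizon, or another finite linear program built on these functions, gives the exact ratio. We show that this is false.

### 1.1 Overview of Results and Techniques

We solve the seven-server problem on the eight-point cycle and find that its randomized competitive ratio is irrational. To our knowledge, this is the first such example for the $k$-server problem in a finite metric with rational distances. All request sequences are allowed.

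In Section 2, we reduce the problem to a game on nine shapes of work functions. In Section 3, we give an adversary that is a finite Markov chain, and in Section 4 we give a matching algorithm. The framework of work functions, distributions and potentials is standard; see [2, 12]. Appending requests that return the work function to its initial shape is related to the anchors of Emek et al. [8].

The irrationality has the following source. When a point is requested, the algorithm moves probability to the nearest useful positions on both sides and typically leaves the probability at more distant positions alone. That probability records an earlier decision, and it influences the next one. On the eight-point cycle, the adversary can repeat a loop of four requests in which this dependence never ends. Consistency of the adversary's probabilities around the loop is a quadratic equation.

In Section 5, we quantify the consequences for this metric. A horizon of $\Theta(\log(1/\varepsilon))$ is necessary and sufficient for error $\varepsilon$. An algorithm within $\varepsilon$ of the optimum needs $\Omega(\varepsilon^{-1/13})$ distinct distributions, because it has to approximate a Cantor set. This complements the rounding results of Cosson and Massoulié [7] and Coester and Cosson [6], which discretize distributions at a loss in the ratio.

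## 2 Preliminaries

An algorithm is *$c$-competitive* if there is a constant $\alpha$ such that its expected cost on every request sequence is at most $c\cdot\mathrm{opt}+\alpha$. It is *strictly* $c$-competitive if we can take $\alpha=0$.

Throughout, the metric is $\mathbb Z_8$ with the cyclic distance $d$, and $k=7$. As in [15], a configuration is a set of $k$ points. We identify it with the uncovered point, the *hole*, which is initially $0$. Moving the hole from $x$ to $y$ costs $d(x,y)$. After a request $r$, the hole must differ from $r$.

For a distribution $p$ of the hole, $p_x$ is the probability, or *mass*, at $x$. We write $W(p,q)$ for the minimum cost of transporting $p$ to $q$.

**Work functions.** Let $w(x)$ be the minimum cost of serving the requests so far and then moving the hole to $x$. Thus $\mathrm{opt}=\min_x w(x)$, and initially $w(x)=d(0,x)$. A request $r$ replaces $w(r)$ by $1+\min\{w(r-1),w(r+1)\}$ and changes no other value. By induction, neighboring values always differ by exactly one.

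We call a local minimum of $w$ a *valley*. A request to a valley increases its value by two and is called a *flip*. Other requests do not change $w$.

Up to additive constants and isometries of the cycle, only the following nine *shapes* occur. An isometry in parentheses renames the points so that the new work function has the listed form.

| Shape | $w(0),\dots,w(7)$ | Valleys | Flips |
|---|---|---|---|
| $A$ | 0 1 2 3 4 3 2 1 | 0 | $0\to B$ |
| $B$ | 1 0 1 2 3 2 1 0 | 1, 7 | $1\to C$ |
| $C$ | 1 2 1 2 3 2 1 0 | 2, 7 | $2\to E$; $7\to D$ |
| $D$ | 0 1 0 1 2 1 0 1 | 0, 2, 6 | $0\to F$; $2\to G$ |
| $E$ | 1 2 3 2 3 2 1 0 | 3, 7 | $3\to A$ $(x\mapsto x+1)$; $7\to G$ |
| $F$ | 2 1 0 1 2 1 0 1 | 2, 6 | $2\to H$ |
| $G$ | 0 1 2 1 2 1 0 1 | 0, 3, 6 | $3\to B$ $(x\mapsto x+1)$; $0\to H$ |
| $H$ | 2 1 2 1 2 1 0 1 | 1, 3, 6 | $1\to C$ $(x\mapsto 5-x)$; $6\to I$ |
| $I$ | 1 0 1 0 1 0 1 0 | 1, 3, 5, 7 | $5\to D$ $(x\mapsto x-1)$ |

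An unlisted flip is reduced to a listed one by first applying a symmetry of the shape. We use $x\mapsto-x$ for $B,D,F$, the map $x\mapsto6-x$ for $G$, the map $x\mapsto4-x$ for $H$, and a rotation for $I$. We always name points in the coordinates of the current shape.

After $j$ flips, the average of $w$ is $2+j/4$. It is also at most $\mathrm{opt}+2$, since $w$ is 1-Lipschitz. Hence
$$j/4\le\mathrm{opt}\le j/4+2,\qquad\text{and }\mathrm{opt}=j/4\text{ in shape }A.\tag{1}$$

**Observation 2.1.** *Every sequence of flips can be extended to one that ends in shape $A$ without changing $\mathrm{opt}$.*

*Proof.* Fix a global minimum of $w$ and flip other valleys as long as there are any. This does not change opt, so it stops by (1). The only shape with one valley is $A$. ∎

**Definition 2.2 (Strategy).** A *strategy* assigns to every sequence $\sigma$ of flips a distribution $p^\sigma$ on the valleys after $\sigma$. Its cost, $\mathrm{cost}(\sigma)$, is the sum of the transport costs between consecutive distributions.

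**Lemma 2.3.**

(a) *For every strategy, there is an online algorithm whose expected cost on each request sequence is the cost of the strategy on the subsequence of flips.*

(b) *For every online algorithm, there is a strategy such that $\mathrm{cost}(\sigma)$ is at most the algorithm's expected cost on some sequence of at most $57|\sigma|$ requests with the same optimum as $\sigma$.*

(c) *If a competitive algorithm has all its hole distributions in a finite set $P$, then some strategy with distributions in $P$ satisfies the same competitive guarantee.*

*Proof.* For (a), ignore requests that are not flips, and otherwise move the hole according to an optimal coupling.

For (b), replace each flip by a block consisting of the flip and eight passes through all non-valleys of the new work function. If the hole is at a valley after some request of the block, mark the first such valley. Otherwise the hole moves in every pass and pays at least eight. In that case, mark a fixed valley and reroute this part of the trajectory through it, keeping the endpoints. The new part costs at most eight, since the diameter is four.

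The resulting trajectory visits all marked valleys in order and is no longer than the original one. The mark of a block does not depend on later blocks, so the distributions of the marks form the required strategy.

For (c), after each flip, keep requesting a non-valley of positive mass as long as there is one. Each such request costs at least the smallest positive mass occurring in $P$ and does not change opt. By competitiveness, the process stops. We use the distribution at which it stops. ∎

**Constants.** From now on, let
$$c=\frac{31}{12}+\frac{102}{683+84\sqrt3},\qquad \rho=\frac{8\sqrt3}{3}-4,\qquad v=\frac{4-c}{5+4\sqrt3}.$$
Define $z$ and $s$ by the first two equalities in
$$c=\tfrac{31}{12}+\tfrac43z=\tfrac{15}{4}-4s=2+2s+2z;\tag{2}$$
the third follows from them. Let $\kappa_1=\rho$ and $\kappa_2=1/\rho=(3+2\sqrt3)/4$. Put $\lambda_i=(6+\kappa_i)/(10+\rho)$ and $\lambda=\lambda_1$. Since $3\rho^2+24\rho=16$, we have
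$$(1-\rho)(2+\lambda)=1.\tag{3}$$
Numerically, $\rho\approx0.61880$, $\lambda\approx0.62331$, $\lambda_2\approx0.71722$, $v\approx0.10844$, $z\approx0.09234$ and $s\approx0.26089$. We use decimals only for inequalities that hold with room to spare.

Define the mutually inverse functions
$$\varphi_1(m)=2v-\rho m,\qquad \varphi_2(m)=(2v-m)/\rho.$$
For $i\in\{1,2\}$, let $h_i(g)$ be the solution $a$ of
$$3a+g-2=2(1-a-g)+\tfrac12\bigl(\varphi_1(a)+\varphi_i(g)\bigr)-c.\tag{4}$$
Thus $h_i(g)=\bigl(8-2c+2v-6g+\varphi_i(g)\bigr)/(10+\rho)$, which has slope $-\lambda_i$.

**Lemma 2.4.** *We have $h_1(g)=v/(1-\rho)-\lambda g$ and $h_2(z)=5z/2$.*

*Proof.* Substitute $8-2c=(10+8\sqrt3)v$. The first claim becomes $(14+8\sqrt3)(1-\rho)=10+\rho$, and both sides equal $6+8\sqrt3/3$.

The second claim becomes $(162+108\sqrt3)v=(261+86\sqrt3)z$. With $N=683+84\sqrt3$, we have $z=153/(2N)$ and $4-c=17(611+84\sqrt3)/(12N)$. The claim is therefore equivalent to
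$$(3+2\sqrt3)(611+84\sqrt3)=(5+4\sqrt3)(261+86\sqrt3).$$
Both sides equal $2337+1474\sqrt3$. ∎

The shapes cycle through the four classes $\{A,F,G\}$, $\{B,H\}$, $\{C,I\}$ and $\{D,E\}$. We give a flip the *allowance* $b=c$ if it starts in shape $D$ or $E$, and $b=0$ otherwise. The total allowance of $j$ flips is $c\lfloor j/4\rfloor$.

## 3 The Adversary

The adversary is a Markov chain that starts in $A$. We call its states *modes*; the letter of a mode is the current shape. In mode $X$, the adversary chooses a flip $r$ and the next mode according to the table below, in which $i\in\{1,2\}$ and $\xi=(3+2\lambda_2)/(5+2\lambda_2)\approx0.689$.

The table also defines affine functions $f_X$ and $f_{X,r}$ of a distribution $p$ on the valleys before the flip. We write $f_X(x)$ for the value when all mass is at $x$.

| $X$ | $f_X(p)$ | Flip, next mode | Probability | $f_{X,r}(p)$ |
|---|---|---|---|---|
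| $A$ | $0$ | $0,\ B$ | $1$ | $0$ |
| $B$ | $-1$ | $1,\ C$ | $1/2$ | $2p_1-2$ |
| | | $7,\ C$ | $1/2$ | $2p_7-2$ |
| $B_0$ | $2p_1-2$ | $1,\ C$ | $1$ | $2p_1-2$ |
| $C$ | $p_2-2$ | $2,\ E$ | $2/3$ | $3p_2+2z-c$ |
| | | $7,\ D_0$ | $1/3$ | $\frac74-3p_2-c$ |
| $D_0$ | $\frac34-2p_2-c$ | $0,\ F$ | $1/2$ | $2p_0-\frac12-c$ |
| | | $6,\ G_0$ | $1/2$ | $2p_6-2p_2-c$ |
| $D_i$ | $\varphi_i(p_0)-c$ | $2,\ G_i$ | $1/2$ | $2p_2-2p_6+\varphi_i(1-2p_6)-c$ |
| | | $6,\ G_i$ | $1/2$ | $2p_6-2p_2+\varphi_i(1-2p_2)-c$ |
| $E$ | $2p_3+2z-c$ | $3,\ A$ | $\xi$ | $4p_3-c$ |
| | | $7,\ G_3$ | $1-\xi$ | $2h_2(p_3)-p_3-c$ |
| $F$ | $-\frac12$ | $2,\ H_0$ | $1/2$ | $p_2-2p_6$ |
| | | $6,\ H_0$ | $1/2$ | $p_6-2p_2$ |
| $G_0$ | $p_3-2p_6$ | $3,\ B_0$ | $1$ | $p_3-2p_6$ |
| $G_1$ | $p_3-2p_6+\varphi_1(1-2p_6)$ | $3,\ B$ | $\rho$ | $3p_3-1$ |
| | | $0,\ H_1$ | $1-\rho$ | $2h_1(p_3)-p_3-2p_6$ |
| $G_2$ | $p_3-2p_6+\varphi_2(1-2p_6)$ | $3,\ B$ | $\lambda/(1+\lambda)$ | $3p_3-1$ |
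| | | $6,\ H_1$ | $1/(1+\lambda)$ | $2h_1(p_3)-p_3-2p_0$ |
| $G_3$ | $2h_2(p_3)-1$ | $0,\ H_2$ | $1/2$ | $2h_2(p_3)-p_3-2p_6$ |
| | | $6,\ H_2$ | $1/2$ | $2h_2(p_3)-p_3-2p_0$ |
| $H_0$ | $-2p_6$ | $1,\ C$ | $1/2$ | $3p_1+p_3-2$ |
| | | $3,\ C$ | $1/2$ | $3p_3+p_1-2$ |
| $H_i$ | $p_1+p_3-2+2h_i(p_3)$ | $1,\ C$ | $\lambda$ | $3p_1+p_3-2$ |
| | | $6,\ I_i$ | $1-\lambda$ | $2p_6+\frac{\varphi_1(p_1)+\varphi_i(p_3)}2-c$ |
| $I_i$ | $p_5+p_7+\frac{\varphi_1(p_1)+\varphi_i(p_3)}2-c$ | $5,\ D_1$ | $1/2$ | $2p_5+\varphi_1(p_1)-c$ |
| | | $7,\ D_i$ | $1/2$ | $2p_7+\varphi_i(p_3)-c$ |

All listed probabilities exceed $1/4$, and $A$ can be reached from every mode. The loop mentioned in the introduction is $H_1\to I_1\to D_1\to G_1\to H_1$.

**Lemma 3.1.**

(a) *For every listed flip $r$ from $X$ to $Y$, with allowance $b$, and every valley $x$ before the flip,*
$$f_{X,r}(x)=\min_y\{d(x,y)+f_Y(y)\}-b,$$
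*where $y$ ranges over the valleys after the flip. Consequently, for all distributions $p$ and $q$ on the respective valleys,*
$$W(p,q)-b+f_Y(q)\ge f_{X,r}(p).\tag{5}$$

(b) *The average of $f_{X,r}$ with the listed probabilities is $f_X$.*

*Proof.* (a) Up to an additive constant for each mode, the values of $f_Y$ at the valleys, in increasing order of the points, are as follows. The omitted functions are constant.
$$
\begin{array}{lll}
B_0:(2,0) & C:(1,0) & E:(2,0)\\
D_0:(0,-2,0) & D_i:(-\kappa_i,0,0) & G_0:(0,1,-2)\\
G_i:(0,1,2\kappa_i-2) & G_3:(0,-2\lambda_2,0) & H_0:(2,2,0)\\
H_i:(1,1-2\lambda_i,0) & I_i:(-1-\frac\rho2,\,-1-\frac{\kappa_i}2,\,0,\,0). &
\end{array}
$$
Each of these functions is 1-Lipschitz. A valley $x\ne r$ remains a valley, so the minimum for $x$ is attained at $y=x$.

Call the first valleys met when walking from $r$ in the two directions, after the flip, the *flanks* of $r$. Every path from $r$ to a valley meets a flank. Hence the minimum for $x=r$ is attained at a flank. The values above show that both flanks are equally good, except for the flip from $G_0$, where flank $6$ is better.

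The last column of the table is thus obtained by moving all mass at $r$ to a best flank, evaluating $f_Y$, adding the transport cost and subtracting $b$. For example, consider flip $0$ from shape $G$ to mode $H_i$. Moving the mass to $6$ gives
$$2p_0+p_3-2+2h_i(p_3)=2h_i(p_3)-p_3-2p_6.$$
The other entries follow by the same substitution. Averaging over an optimal coupling of $p$ and $q$ gives (5).

(b) For modes with probabilities $1$ or $1/2$, this follows from $\sum_xp_x=1$ and the fact that $\varphi_i$ is affine. We check the remaining modes.

- For $C$, the average is $p_2+\frac43z+\frac7{12}-c=p_2-2$ by (2).
- For $E$, both functions equal $4z-c$ at $p_3=z$ by Lemma 2.4. Their average slope is $4\xi-(1-\xi)(1+2\lambda_2)=2$.
- For $G_1$, equation (3) gives $(1-\rho)(1+2\lambda)=3\rho-1$. By Lemma 2.4, the average is $p_3+2v-\rho-2(1-\rho)p_6=f_{G_1}(p)$.
- For $G_2$, the second function equals $2v/(1-\rho)-2+(1-2\lambda)p_3+2p_6$. By (3), its probability is $(1-\rho)/\rho$. The average is $p_3+(2v-1)/\rho+(2/\rho-2)p_6=f_{G_2}(p)$.
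- For $H_i$, fix $p_3$ and substitute $p_6=1-p_1-p_3$. By (4), both functions agree with $f_{H_i}$ at $p_1=h_i(p_3)$. Their average slope in $p_1$ is $3\lambda-(1-\lambda)(2+\rho/2)=1$, as required. ∎

A *run* is a sequence of flips that the adversary generates with positive probability. Fix a strategy. For a run $\sigma$ that ends in mode $X$, let
$$Z(\sigma)=\mathrm{cost}(\sigma)-c\lfloor|\sigma|/4\rfloor+f_X(p^\sigma).\tag{6}$$
By Lemma 3.1, $Z$ is a submartingale. It starts at zero and has bounded increments.

**Theorem 3.2.** *No randomized algorithm for seven servers on the eight-point cycle has a competitive ratio smaller than $c$.*

*Proof.* By (6), every strategy has expected cost at least $cj/4-O(1)$ on a random run of length $j$. By (1), the optimum is at most $j/4+2$. The claim follows from Lemma 2.3(b) as $j\to\infty$. ∎

## 4 The Algorithm

Let $\mu=2v/(1+\rho)\approx0.13398$ and $\gamma=v/\rho\approx0.17525$, and define
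$$\varphi=\max\{\varphi_1,\varphi_2\},\qquad h=\max\{h_1,h_2\},\qquad \psi(m)=\frac{m+\varphi(m)}2.$$
Both maxima are attained by index 2 below $\mu$ and by index 1 above $\mu$. The function $\varphi$ is decreasing, is its own inverse and fixes $\mu$. We have $\varphi(z)\approx0.2013$, $\varphi(1/4)\approx0.0622$ and $\psi(1/4)\approx0.1561$. Since $\psi(m)=\psi(\varphi(m))$ and $\psi$ increases above $\mu$,
$$\mu\le\psi(m)\le\psi(1/4)<\gamma\qquad\text{for }z\le m\le1/4.\tag{7}$$

By Lemma 2.4 and (3), $h(z)=5z/2$ and $h(\gamma)=\gamma$. Moreover, $h(g)$ is decreasing and $g+h(g)$ is increasing. Call $(a,g)$ *admissible* if either $a=g=1/4$, or $z\le g\le\gamma$ and $a=h(g)$. Every admissible pair satisfies
$$z\le g\le a\le1/4\le s\le a+g.\tag{8}$$
For such a pair, put
$$t_\pm=\frac{1-a-g}2\pm\frac{\varphi(g)-\varphi(a)}4.$$
Then
$$1/4\le t_-\le t_+\le3/8.\tag{9}$$
This is clear for $a=g=1/4$. Otherwise it follows from $a+g\in[7z/2,2\gamma]\subset[0.323,0.351]$ and $0\le\varphi(g)-\varphi(a)\le\varphi(z)-\varphi(1/4)<0.14$.

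The strategy starts in $[A]$ and uses the following states, where $m\in[z,1/4]$ and $(a,g)$ is admissible.

| State | Valleys | Masses | Potential $\Phi$ |
|---|---|---|---|
| $[A]$ | 0 | $1$ | $0$ |
| $[B]$ | 1, 7 | $\frac12,\ \frac12$ | $-1$ |
| $[C]$ | 2, 7 | $s,\ 1-s$ | $s-2$ |
| $[D^*]$ | 0, 2, 6 | $\frac58-s,\ s,\ \frac38$ | $\frac34-2s-c$ |
| $[D,m]$ | 0, 2, 6 | $m,\ \frac{1-m}2,\ \frac{1-m}2$ | $\varphi(m)-c$ |
| $[E]$ | 3, 7 | $z,\ 1-z$ | $4z-c$ |
| $[F]$ | 2, 6 | $\frac12,\ \frac12$ | $-\frac12$ |
| $[G^*]$ | 0, 3, 6 | $1-s-\gamma,\ \gamma,\ s$ | $\gamma-2s$ |
| $[G^\circ]$ | 0, 3, 6 | $\frac{1-z}2,\ z,\ \frac{1-z}2$ | $5z-1$ |
| $[G,m]$ | 0, 3, 6 | $\frac{1-\varphi(m)}2,\ \psi(m),\ \frac{1-m}2$ | $3\psi(m)-1$ |
| $[H,a,g]$ | 1, 3, 6 | $a,\ g,\ 1-a-g$ | $3a+g-2$ |
| $[I,a,g]$ | 1, 3, 5, 7 | $a,\ g,\ t_+,\ t_-$ | $1-a-g+\frac{\varphi(a)+\varphi(g)}2-c$ |

**Lemma 4.1.** *For every state and every flip, there is a transport to a state of the new shape such that*
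$$\text{transport cost}-b+\Phi_{\mathrm{new}}\le\Phi_{\mathrm{old}}.\tag{10}$$

*Proof.* Unless stated otherwise, we move only the mass of the flipped valley and split it between the flanks. The target state determines the split. We call the left side of (10) the *total*.

*Shapes $A,B,C,E,F$.* The following transports give equality in (10). For the two flips from $[C]$, this uses (2).

| From | Flip | To | Cost |
|---|---|---|---|
| $[A]$ | 0 | $[B]$ | $1$ |
| $[B]$ | 1 or 7 | $[C]$ | $1-s$ |
| $[C]$ | 2 | $[E]$ | $3s-2z$ |
| $[C]$ | 7 | $[D^*]$ | $1-s$ |
| $[E]$ | 3 | $[A]$ | $4z$ |
| $[E]$ | 7 | $[G^\circ]$ | $1-z$ |
| $[F]$ | 2 or 6 | $[H,\frac14,\frac14]$ | $\frac12$ |

*Shape $D$.* On flip $0$, go to $[F]$. Since $p_2,p_6\le1/2$, the total is $2p_0-\frac12-c$. This equals the potential of $[D^*]$. For $[D,m]$, it is at most $-c<\varphi(m)-c$.

From $[D,m]$, on flip $2$ or $6$, go to $[G,m]$. This costs $1-m-\psi(m)$, and the total is $\varphi(m)-c$.

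From $[D^*]$, on flip $6$, go to $[G^*]$ at cost $\frac34-\gamma$, which gives equality. On flip $2$, go to $[G,\frac14]$ at cost $2s-\psi(\frac14)$. The total is
$$2s+2\psi(\tfrac14)-1-c<-c<\tfrac34-2s-c.$$

*Shape $G$.* On flip $3$, go to $[B]$. In $[G^\circ]$ and $[G,m]$, we have $p_0,p_6\le1/2$, so the total is $3p_3-1\le\Phi$. In $[G^*]$, we have $p_0>1/2$. We move the mass at $3$ and the excess at $0$ to point $6$. The total is $3\gamma+(2p_0-1)-1=\gamma-2s$.

On flip $x\in\{0,6\}$, go to $[H,h(p_3),p_3]$. By (7), $p_3\in[z,\gamma]$ in all three kinds of states, so this pair is admissible. As $p_x\ge1/4\ge h(p_3)$, the cost is $2p_x-h(p_3)$, and the total is
$$2p_x+2h(p_3)+p_3-2.$$
It suffices to consider the larger of $p_0$ and $p_6$. For $[G^*]$ and $[G^\circ]$, the total then equals $\Phi$, because $h(\gamma)=\gamma$ and $h(z)=5z/2$.

If $m<\mu$, then $[G,m]$ is the mirror image of $[G,\varphi(m)]$ and has the same potential. So assume $m\ge\mu$. Then $p_0\ge p_6$ and $p_3=v+(1-\rho)m/2\ge\mu$. Lemma 2.4 and (3) give $h(p_3)=2p_3-m/2$. The total is $5p_3-1-m-\varphi(m)=3p_3-1$.

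*Shape $H$.* On flip $1$, go to $[C]$ by moving $s-g$ to point $3$ and $a+g-s$ to point $6$. Both amounts are nonnegative by (8). The cost is $3a+g-s$, which gives equality. Symmetrically, flip $3$ has total $3g+a-2\le\Phi$.

On flip $6$, go to $[I,a,g]$. The total is
$$2(1-a-g)+\tfrac12\bigl(\varphi(a)+\varphi(g)\bigr)-c.$$
If $a=h(g)$, then $a\ge\gamma>\mu$, and the total equals $\Phi$ by (4). If $a=g=1/4$, it is $1+\varphi(1/4)-c<-1=\Phi$.

*Shape $I$.* Here $\Phi=2t_++\varphi(a)-c=2t_-+\varphi(g)-c$. On flip $5$, go to $[D,a]$. By (8) and (9), both flanks hold at most $3/8\le(1-a)/2$. The cost is therefore $2t_+$, which gives equality.

On flip $1$, go to $[D,\frac14]$. Move the mass $a$ from point $1$ and the mass $t_+-\frac14$ from point $5$ so that points $3$ and $7$ each hold $3/8$. This costs $2a+2t_+-\frac12\le2t_+$. Since $\varphi(1/4)\le\varphi(a)$, inequality (10) holds.

Flips $7$ and $3$ are handled like flips $5$ and $1$, with $(g,t_-)$ in place of $(a,t_+)$. ∎

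**Theorem 4.2.** *The best possible randomized competitive ratio of seven servers on the eight-point cycle, against an oblivious adversary, is the irrational number*
$$c=\frac{31}{12}+\frac{102}{683+84\sqrt3}.$$
*It is attained by a strictly $c$-competitive algorithm.*

*Proof.* Use the strategy of Lemma 4.1. If $\sigma$ ends in shape $A$, summing (10) gives $\mathrm{cost}(\sigma)\le c|\sigma|/4=c\cdot\mathrm{opt}$. By Observation 2.1, the bound $\mathrm{cost}(\sigma)\le c\cdot\mathrm{opt}$ follows for every $\sigma$. Lemma 2.3(a) provides the algorithm, and Theorem 3.2 shows that it is optimal. ∎

## 5 Limits of Approximation Schemes

A finite optimum of a finite linear program with rational coefficients is rational. By Theorem 4.2, no such program has value $c$. We now quantify the error of two kinds of finite approximation.

Let $\tau_T$ be the best strict competitive ratio on sequences of at most $T$ requests. Repeating the last request does not change opt, so we may equally consider sequences of exactly $T$ requests. Thus $\tau_T$ is the smallest threshold for which the linear program of [15, Section 4] is feasible.

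**Theorem 5.1.** *For seven servers on the eight-point cycle, there are constants $K$ and $\beta<1$ such that, for all $T\ge1$,*
$$\frac{2^{-T}}{25\,T}\le c-\tau_T\le K\beta^T.$$

*Proof.* For the left inequality, we modify the transports of Lemma 4.1. Let $\eta=z2^{-T-1}$ and $\eta_j=2^j\eta$. If flip number $j\le T$ leads to shape $E$, we put mass $z-\eta_j$ instead of $z$ on point $3$. All other distributions stay the same.

Entering $E$ now costs $2\eta_j$ more. Leaving it for $A$ costs $4\eta_j$ less, and leaving it for $G$ costs at most $4\eta_j$ more. Visits to $E$ are at least four flips apart, so the values $\eta_i$ of all earlier visits sum to at most $\eta_j/15$.

Consider a nonempty sequence of at most $T$ flips. If it ends in shape $A$, its last flip starts in $E$, entered at some time $j$. Its cost has changed by at most $6\eta_j/15-2\eta_j\le-\eta$.

If it ends in another shape, its cost has increased by at most $6\cdot\frac{16}{15}\cdot\frac z2=3.2z$. Its original cost was at most $c\cdot\mathrm{opt}-4z$, because the extension of Observation 2.1 ends with a flip of cost $4z$.

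In both cases, the new cost is at most $c\cdot\mathrm{opt}-\eta$. As $\mathrm{opt}\le T$ and $z/2>1/25$, the left inequality follows.

For the right inequality, we may assume $L=\lfloor T/57\rfloor\ge4$. Lemma 2.3(b) gives a strategy with $\mathrm{cost}\le\tau_T\cdot\mathrm{opt}$ on sequences of at most $L$ flips. Stop the adversary when it first returns to $A$ or after $L$ flips, whichever is earlier.

At that time, $\mathrm{opt}\ge1$. If the adversary has returned, then $Z=\mathrm{cost}-c\cdot\mathrm{opt}$. Otherwise $Z\le\mathrm{cost}-c\cdot\mathrm{opt}+O(1)$ by (1). Hence
$$0\le\mathbb E[Z]\le-(c-\tau_T)+O\bigl(\Pr[\text{no return within }L\text{ flips}]\bigr).$$
The probability decreases exponentially in $L$, because the chain is finite and $A$ can be reached from every mode. ∎

An algorithm *uses* a distribution if this is the distribution of its hole after some request sequence.

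**Theorem 5.2.** *For seven servers on the eight-point cycle and $0<\varepsilon\le1$, every $(c+\varepsilon)$-competitive algorithm uses $\Omega(\varepsilon^{-1/13})$ distributions, regardless of its additive constant. There is such an algorithm that uses $O(1/\varepsilon)$ distributions.*

*Proof.* For the upper bound, round the parameter $g$ to a grid of mesh $\Theta(\varepsilon)$ in $[z,\gamma]$ whenever the strategy enters $[H,h(g),g]$. Only $O(1/\varepsilon)$ states remain reachable, each in at most 16 positions on the cycle. Masses and potentials are Lipschitz in $g$, so a suitable mesh violates (10) by at most $\varepsilon/4$ per flip. By (1), the ratio is at most $c+\varepsilon$.

For the lower bound, let the algorithm use a finite set $P$ of distributions, and take the strategy of Lemma 2.3(c). All constants below are absolute.

We first remove the additive constant. Over sequences that end in shape $A$, the quantity $\mathrm{cost}(\sigma)-(c+\varepsilon)|\sigma|/4$ is bounded above. Choose a sequence that is within $\varepsilon$ of the supremum, and regard the continuation after it as a new strategy. This strategy satisfies
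$$\mathrm{cost}(\sigma)\le(c+\varepsilon)|\sigma|/4+\varepsilon$$
whenever $\sigma$ ends in shape $A$. For runs that end in $A$, this says $Z(\sigma)\le\varepsilon(|\sigma|/4+1)$.

Any other run can be continued until the adversary reaches $A$, which takes $O(1)$ flips in expectation. Optional stopping therefore gives $Z(\sigma)\le O(\varepsilon(|\sigma|+1))$ for every run. A run of length $j$ has probability at least $4^{-j}$, and the mean of $Z$ over these runs is nonnegative. For any $L$, it follows that
$$|Z(\sigma)|\le\delta\quad\text{for all runs of length at most }L,\qquad\text{where }\delta=O(\varepsilon5^L).$$

Next we show that this nearly determines the strategy. Let $\sigma$ be a run of length less than $L$ that ends in mode $X$ with distribution $p$. Let a listed flip $r$ lead to mode $Y$ and distribution $q$. Then
$$Z(\sigma r)-Z(\sigma)=\bigl[f_{X,r}(p)-f_X(p)\bigr]+\bigl[W(p,q)-b+f_Y(q)-f_{X,r}(p)\bigr].$$
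The second bracket is nonnegative, so the first is at most $2\delta$. The first has mean zero and all probabilities exceed $1/4$, so it is at least $-6\delta$. The second is then at most $8\delta$. This has two consequences.

(i) If $X$ has two listed flips, their values $f_{X,r}(p)$ differ by $O(\delta)$.

(ii) If $Y\in\{H_1,I_1,D_1,G_1\}$, the mass at each valley of $Y$ other than the flanks of $r$ changes by $O(\delta)$.

To see (ii), write the second bracket as the mean, under an optimal coupling, of the nonnegative terms $d(x,y)-b+f_Y(y)-f_{X,r}(x)$. For these four modes, the values in the proof of Lemma 3.1 satisfy $|f_Y(x)-f_Y(y)|<d(x,y)$ for $x\ne y$. A term is therefore at least a positive constant unless $y=x$, or $x=r$ and $y$ is a flank. All other pairs carry total mass $O(\delta)$.

Now follow the loop from mode $H_1$, starting with $p_3=g$. By (i) and (4), $p_1=h_1(g)+O(\delta)$. Flip $6$, and then flip $7$ or $5$. By (ii), we reach $D_1$ with $p_0=m+O(\delta)$, where $m=g$ or $m=h_1(g)$, respectively.

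The two values in $D_1$ differ by $(4-2\rho)(p_2-p_6)$, so (i) gives $p_6=(1-m)/2+O(\delta)$. By (ii), this still holds after flip $2$. In $G_1$, property (i) and equation (3) give $p_3=v+(1-\rho)m/2+O(\delta)$. This still holds after flip $0$, which returns to $H_1$.

Up to an error $O(\delta)$, one round of the loop thus applies to $p_3$ whichever we choose of the maps
$$S_0(g)=v+\tfrac{1-\rho}2\,g,\qquad S_1(g)=S_0(h_1(g)).$$
Their slopes have absolute values between $0.1$ and $0.2$. For $J=[0.12,0.16]$, we have
$$S_0(J)\subset[0.131,0.139],\qquad S_1(J)\subset[0.143,0.149],\qquad S_0^3([0,1])\subset J.$$

Reach $H_1$ by a fixed run of nine flips through $A,B,C,E,G_3,H_2,I_2,D_1,G_1,H_1$. Apply $S_0$ three times, and then any of the $2^n$ words of length $n$ in $S_0,S_1$. These runs have length $L=4n+21$.

Without errors, the final values of $p_3$ are pairwise at least $0.004\cdot10^{-n}$ apart. Indeed, two words give values at least $0.004$ apart after the last position at which they differ, and each later map shrinks the distance by a factor of at most ten. Since the maps are contractions, the accumulated error is $O(\delta)=O(\varepsilon\,625^n)$.

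The $2^n$ actual values are therefore distinct as long as $\varepsilon\,6250^n$ is below a suitable constant. Each distribution has eight entries, so $|P|\ge2^n/8$. As $6250<2^{13}$, the largest such $n$ gives $|P|=\Omega(\varepsilon^{-1/13})$. ∎

Letting $\varepsilon\to0$, we obtain the following.

**Corollary 5.3.** *Every optimal algorithm for seven servers on the eight-point cycle uses infinitely many distributions. In particular, it is not a mixture of finitely many deterministic algorithms, and its distribution is not determined by $w-\min w$ together with a bounded number of recent requests.*

Note that we count distributions of the hole, not memory states. An algorithm with finite memory that keeps drawing random bits can use infinitely many distributions, and the corollary does not exclude such algorithms.

## References

[1] W. Bein, K. Iwama, J. Kawahara, L. L. Larmore, J. A. Oravec. A randomized algorithm for two servers in cross polytope spaces. WAOA 2007.

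[2] W. Bein, L. L. Larmore, R. Reischuk. Knowledge state algorithms: Randomization with limited information. arXiv:cs/0701142, 2007.

[3] S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC 2023.

[4] M. Chrobak, L. L. Larmore, C. Lund, N. Reingold. A better lower bound on the competitive ratio of the randomized 2-server problem. *Information Processing Letters* 63, 1997.

[5] C. Coester, E. Koutsoupias, M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.

[6] C. Coester, R. Cosson. Randomized $k$-server in polynomial time. arXiv:2605.01497, 2026.

[7] R. Cosson, L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

[8] Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. On the additive constant of the $k$-server work function algorithm. arXiv:0902.1378, 2009.

[9] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, N. E. Young. Competitive paging algorithms. *Journal of Algorithms* 12, 1991.

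[10] E. Günther, O. Maurer, N. Megow, A. Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. SODA 2013.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.

[12] C. Lund, N. Reingold. Linear programs for randomized on-line algorithms. SODA 1994.

[13] M. S. Manasse, L. A. McGeoch, D. D. Sleator. Competitive algorithms for server problems. *Journal of Algorithms* 11, 1990.

[14] L. A. McGeoch, D. D. Sleator. A strongly competitive randomized paging algorithm. *Algorithmica* 6, 1991.

[15] T. Mömke. A competitive ratio approximation scheme for the $k$-server problem in fixed finite metrics. arXiv:1303.2963, 2013.

[16] OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, 2026.
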